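# A Short Proof of the Distribution-and-Loss Error Bound, and the Hypothesis It Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *A Tight Error Bound for Deep Learning via Distribution and Loss Complexity* bounds the test error of a model in terms of a partition of the data space. Its main theorem lets the model depend arbitrarily on the sample. In that generality the theorem is false: a memorizing classifier violates it with probability one. We give short proofs of the same inequality, with the same constants, under either of two added hypotheses. The first limits the information that the model carries about the sample. It includes every model chosen independently of the sample, at every confidence level. The second is the conditional unbiasedness that the original proof uses without justification, together with a condition met by every confidence level of at least 95%. Examples show that the information limit is asymptotically sharp and that the confidence condition is sharp up to a factor of two.

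## 1 Introduction

A useful certificate for a trained network should apply to the network as it is, and should be computable from its training set. The paper named above, cited here as [TEB], proposes such a certificate. It divides the data space into areas, and bounds the expected loss using the empirical losses in those areas and the sum of their squared probabilities. Only i.i.d. sampling and a bounded loss are assumed. The proof combines a new multinomial inequality, a conditional Chernoff argument, and estimates of exponential moments of squared binomial variables.

Our aim is a simpler proof of this result, Theorem 3.1 of [TEB]. **That aim cannot be met at the stated strength, because the statement is false.** We therefore refute it and prove corrected versions. The paper makes three contributions:

- We give a counterexample that meets every stated hypothesis. It also works at the parameter values of the ImageNet experiments in [TEB], where it refutes the computable bound as well.
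- We prove the unchanged inequality for two classes of models. For the first, one application of Hoeffding's inequality suffices. For the second, we add one short multinomial estimate. Neither proof needs the lower bound on $\delta_2$ imposed in [TEB], or any lemma from that paper.
- We show that the numerical conditions in these two results leave little room for improvement.

## 2 Related work

*Partition-based bounds:* Xu & Mannor (2012) and Kawaguchi et al. (2022) control the test error through the counts in a fixed partition. They allow trained models by paying for the variation of the loss inside each area. Than & Phan (2025) and [TEB] are the closest works to ours. They replace that payment by a concentration term, and our counterexample applies to both. Bazinet et al. (2026) observe that a partition fitted to the training set appears to fall outside the theorem of Than & Phan. That is a separate issue, since all our partitions are fixed in advance. We know of no earlier refutation or corrected proof of the theorem in [TEB].

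*Sources of the ideas used here:* The memorizing classifier is the textbook example of overfitting (Shalev-Shwartz & Ben-David, 2014, Chapter 2). Passing from a fixed model to a trained one by a change of measure is standard. See Dwork et al. (2015) for max-information and Esposito et al. (2019) for maximal leakage. Our first positive result is that argument, plus the observation that it implies the bound of [TEB]. Our second weights each area by its true probability, as in post-stratification (Holt & Smith, 1979). It treats empty areas by a martingale argument of the kind used by Maurer (2022) for the missing mass.

## 3 Error bounds

We state the claim under study, then its refutation and its corrected form. Complete proofs are in Appendices A and B.

### 3.1 Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $P$ on $\mathcal Z$. A model $h$ is produced from $S$, possibly with independent randomness, and probabilities refer to the pair $(S,h)$. The loss $\ell$ is nonnegative and bounded, and all maps below are assumed measurable. Put
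$$F(P,h)=\mathbb E_{z\sim P}\,\ell(h,z),\qquad F(S,h)=\frac1n\sum_{j=1}^n\ell(h,z_j),\qquad C=\sup_z\ell(h,z).$$

*Notations:* Fix a partition of $\mathcal Z$ into areas $\mathcal Z_1,\dots,\mathcal Z_K$.

- Area $i$ has probability $p_i$ and contains $n_i$ sample points. We write $q_i=n_i/n$ and $T=\{i:n_i>0\}$.
- Its expected loss is $a_i=\mathbb E_{z\sim P}[\ell(h,z)\mid z\in\mathcal Z_i]$. For $i\in T$, the average loss of its sample points is $F_i$.
- The empty areas have mass $p_o=\sum_{i\notin T}p_i$ and expected loss $a_o=p_o^{-1}\sum_{i\notin T}p_ia_i$.

An expected loss over a set of probability zero is taken to be $0$, and $x_+=\max\{x,0\}$. For $\gamma\ge1$ and $\delta_1,\delta_2\in(0,1)$, let $L_k=\ln(1/\delta_k)$ and
$$b=\sqrt{\frac{nL_1}{2}},\qquad \beta=\frac bn,\qquad u=\gamma n(1+2b)+|T|b^2+\gamma^2n^2\sum_{i}p_i^2,\qquad R=\sqrt{\frac{uL_2}{2n^2}}.$$

Theorem 3.1 of [TEB] asserts that, however $h$ depends on $S$,
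$$F(P,h)\le F(S,h)+\beta\sum_{i\in T}F_i+CR+a_o\beta \tag{1}$$
holds with probability at least $1-\delta_1-\delta_2$, provided that
$$\delta_2\ge\exp\Big(-\frac{u\ln\gamma}{\max\{4b,\,8n-6\}}\Big). \tag{2}$$
We will use the expansion
$$R^2=\frac{\gamma^2L_2}{2}\sum_ip_i^2+\frac{L_1L_2}{4}\cdot\frac{|T|}{n}+\gamma L_2\Big(\beta+\frac1{2n}\Big). \tag{3}$$

### 3.2 Main results

**Theorem 3.1** (Failure for arbitrary models). *Fix $\gamma>1$ and $\delta_1,\delta_2\in(0,1)$. For all large $n$, there are a distribution, a partition and a deterministic learning rule with 0–1 loss for which (2) holds and (1) fails, with probability one. The left side of (1) equals $1$, and its right side is $O(n^{-1/4})$.*

Some restriction on the dependence between $h$ and $S$ is therefore needed. We consider two.

We say that $h$ has **leakage at most $\kappa$** if there is a fixed probability law $Q$ on models such that, almost surely, $\Pr(h\in A\mid S)\le e^\kappa Q(A)$ for all measurable $A$. Let $w$ be the nonrandom number obtained from $u$ by replacing $|T|$ with $1$. Then $n\le w\le u$, and we put
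$$\kappa_*=(w/n-1)L_2\ \ge 0 .$$

We say that $h$ is **locally unbiased** if, conditionally on $h$ and $(n_1,\dots,n_K)$, the averages $F_i$, $i\in T$, are independent with means $a_i$.

**Theorem 3.2** (General bound). *Let $\gamma\ge1$ and $\delta_1,\delta_2\in(0,1)$. Inequality (1) holds with probability at least $1-\delta_1-\delta_2$ in each of the following cases:*

- **(A)** *$h$ has leakage at most $\kappa_*$. This includes every $h$ independent of $S$.*
- **(B)** *$h$ is locally unbiased and $L_1L_2\ge8$.*

*Condition (2) is not required.*

Some comments on the hypotheses are in order.

- *Scope of (A):* An independent model has leakage $0$. A model selected in any way from a fixed list of $M$ candidates has leakage at most $\ln M$, with $Q$ uniform on the list.
- *Scope of (B):* Suppose that $h$ is computed from the counts and independent randomness. Given these, the points in area $i$ are i.i.d. from $P(\cdot\mid\mathcal Z_i)$, independently across areas, so $h$ is locally unbiased. The condition $L_1L_2\ge8$ holds whenever $\delta_1,\delta_2\le0.05$.
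- *Relation to the original proof:* Equations (24)–(30) of [TEB] assert local unbiasedness for every trained model. However, conditioning on a trained model changes the law of the sample. In Theorem 3.1, every occupied area has $F_i=0$ and $a_i=1$.

*Proof sketch.* In case (A), Hoeffding's inequality and a change of measure show that the term $CR$ alone covers the generalization gap. In case (B), we apply Hoeffding's inequality to $\sum_{i\in T}p_i(a_i-F_i)$. Weighting by $p_i$ produces $\sum_ip_i^2$ at once, whereas the random weights $n_i+b$ in [TEB] call for exponential moments of squared counts. The remaining terms are bounded through the counts by Theorem 4.1, and the last two terms of (3) absorb them. ∎

The computable bound, Theorem 3.2 of [TEB], follows under the same hypotheses.

**Corollary 3.3** (Computable bound). *Let $\gamma>1$, $\alpha>0$ and $\delta\in(0,1)$, and set $\delta_1=\delta/2$ and $\delta_2=\gamma^{-\alpha}$. Under (A) or (B), with probability at least $1-\gamma^{-\alpha}-\delta$,*
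$$F(P,h)\le F(S,h)+\beta\sum_{i\in T}F_i+C\sqrt{\hat u\,\alpha\ln\gamma}+C\beta, \tag{4}$$
*where $\hat u=\frac{\gamma(1+2b)}{2n}+\frac{\gamma|T|b^2}{2n^2}+\frac{\gamma^2}{2}\sum_iq_i^2+\gamma^2\beta$.*

Neither numerical condition in Theorem 3.2 can be relaxed by much, even if (2) is assumed.

**Proposition 3.4** (Sharpness). *Fix $\gamma>1$ and $\delta_1,\delta_2\in(0,1)$. The following examples exist for all large $n$, and they satisfy (2) on every sample.*

- **(a)** *For any fixed $\lambda>1$, a model with leakage at most $\lambda\kappa_*$ that violates (1) with probability at least $1-1/n$.*
- **(b)** *If $L_1L_2<4$, a locally unbiased model that violates (1) with probability one.*

## 4 Concentration inequality for multinomial random variables

Case (B) rests on the following estimate, which is proved in Appendix B.

**Theorem 4.1.** *Let $(n_1,\dots,n_K)$ be multinomial with parameters $n$ and $(p_1,\dots,p_K)$. In the notation of Section 3.1, with probability at least $1-\delta_1$,*
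$$\sum_{i=1}^K(p_i-q_i-\beta)_++(p_o-\beta)_+\le\frac{|T|}{n}+\frac{5\beta}{2L_1}. \tag{5}$$

*Remark 1.* This replaces Theorem 4.1 of [TEB]. That theorem asserts that, with probability at least $1-\delta_1$,
$$\sum_ia_i(p_i-q_i)\le\Big(a_o+\sum_{i\in T}a_i\Big)\beta$$
for nonnegative coefficients $a_i$ that may depend on the counts. It is also false. Take $K=2n$, $p_i=1/K$ and $a_i=\mathbf 1\{n_i=0\}$. The left side is $p_o\ge1/2$ on every sample. The right side is $\beta$, which is below $1/2$ once $n>2L_1$. The error in its proof is to apply a binomial tail bound to an index, and to a set of indices, chosen after the counts are seen.

## 5 Evaluation

We evaluate the counterexample at the ImageNet parameters of [TEB]:
$$n=1{,}281{,}167,\qquad K=200,\qquad \delta=0.01,\qquad \alpha=100,\qquad \gamma=0.04^{-1/100}.$$
Thus $\delta_1=0.005$ and $\delta_2=0.04$. We use the memorizing classifier of Appendix A.1 with 200 areas of equal probability. Its true error is $1$, and all its empirical errors are $0$. Condition (2) holds, as does the corresponding restriction on $\alpha$ in [TEB], because $(n^2/K)/(8n)>100$ and $4b<8n$.

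**General bound.** Direct calculation gives $L_2<3.22$, $\beta<0.00144$, $\gamma^2<1.067$, and
$$\frac{\gamma(1+2b)}{2n}<0.00149,\qquad \frac{\gamma|T|b^2}{2n^2}<0.00022,\qquad \frac{\gamma^2}{2K}<0.00267 .$$
The right side of (1) is therefore less than $\sqrt{3.22\times0.00438}+0.00144<0.121$.

**Computable bound.** Here $\sum_iq_i^2=1/K+\sum_i(q_i-p_i)^2$, and the last sum has mean at most $1/n$. By Markov's inequality, $\sum_iq_i^2\le0.006$ with probability above $0.999$. On that event $\hat u<0.00646$, and the right side of (4) is less than $0.15$.

Without an added hypothesis, both bounds thus certify an error below 15% for a classifier whose error is 100%. At these parameters $\kappa_*\approx3.4\times10^4$, so case (A) covers any model that a fixed code describes in 6 kilobytes.

## 6 Conclusion

The main theorem of [TEB] is false for arbitrary trained models. Its inequality has a short proof for models of limited leakage, including all models evaluated on held-out data, and for locally unbiased models at the usual confidence levels.

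Two limitations remain. We have not decided case (B) in the range $4\le L_1L_2<8$. Also, we do not show that the networks studied in [TEB] satisfy either hypothesis on their own training sets. The bounds reported there exceed the measured test errors, but neither that paper's argument nor ours makes them guarantees.

## A Proofs

We use two classical tail bounds.

**Hoeffding's inequality** (Hoeffding, 1963; McDiarmid, 1989, for the martingale form). Let $Y_1,\dots,Y_m$ be adapted to a filtration $(\mathcal F_j)$, with $0\le Y_j\le c_j$ for constants $c_j$. For $t>0$,
$$\Pr\Big(\sum_j\big(\mathbb E[Y_j\mid\mathcal F_{j-1}]-Y_j\big)\ge t\Big)\le\exp\Big(-\frac{2t^2}{\sum_jc_j^2}\Big).$$
Independent variables are a special case.

**Chernoff's lower tail** (Mitzenmacher & Upfal, 2005, Theorem 4.5). If $N$ is binomial with parameters $n$ and $p>0$, then $\Pr(p-N/n\ge t)\le e^{-nt^2/(2p)}$ for $t>0$.

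### A.1 For main theorems

*Proof of Theorem 3.1.* We first check that (2) is automatic for large $n$. For every distribution, partition and sample we have $u\ge2nb$. Hence, once $4b\le8n$,
$$\frac{u\ln\gamma}{\max\{4b,8n-6\}}\ge\frac{b\ln\gamma}{4}\longrightarrow\infty. \tag{6}$$

Let $\mathcal Z=[0,1]\times\{0,1\}$, with the input $x$ uniform and the label always equal to $1$. Cut $[0,1]$ into $K=\lceil\sqrt n\,\rceil$ intervals $I_i$ of equal length, and let $\mathcal Z_i=I_i\times\{0,1\}$. Define $h(x)=1$ if $x$ is a training input, and $h(x)=0$ otherwise.

Then $C=1$, $F(S,h)=0$, and $F_i=0$ for all $i\in T$. A finite set has measure zero, so $F(P,h)=1$. The right side of (1) is at most $R+\beta$. Since $\sum_ip_i^2=1/K$ and $|T|\le K$, each term of (3) is $O(n^{-1/2})$. Hence $R+\beta=O(n^{-1/4})$. ∎

The same example contradicts Theorem 1 of Than & Phan (2025). Its side condition holds here for large $n$, and its right side is $O(n^{-1/4}\sqrt{\ln n})$.

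*Proof of Theorem 3.2.* Inequality (1) is trivial when $C=0$. Otherwise divide $\ell(h,\cdot)$ by $C$. Since $C$ is a function of $h$, both hypotheses are preserved. It therefore suffices to treat losses in $[0,1]$ and to prove (1) with $1$ in place of $C$.

**Case (A).** Let $\varepsilon=\sqrt{wL_2/(2n^2)}\le R$, and let $E$ be the set of pairs $(S,h)$ with $F(P,h)-F(S,h)>\varepsilon$. Hoeffding's inequality for each fixed model gives $(P^n\otimes Q)(E)\le e^{-2n\varepsilon^2}$. Therefore
$$\Pr\big((S,h)\in E\big)\le e^{\kappa_*}(P^n\otimes Q)(E)\le e^{\kappa_*-wL_2/n}=\delta_2 .$$
Outside $E$, inequality (1) holds because its other terms are nonnegative.

**Case (B).** Let $G=F(P,h)-F(S,h)-\beta\sum_{i\in T}F_i-a_o\beta$. Then $G\le1$, and we must show $G\le R$. Substituting $F(P,h)=\sum_{i\in T}p_ia_i+p_oa_o$ and $F(S,h)=\sum_{i\in T}q_iF_i$ gives
$$G=\sum_{i\in T}p_i(a_i-F_i)+\Big[\sum_{i\in T}F_i\,(p_i-q_i-\beta)+a_o(p_o-\beta)\Big]. \tag{7}$$
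Put
$$y=\sqrt{\frac{L_2}{2}\sum_ip_i^2},\qquad r=\frac{|T|}{n}+\frac{5\beta}{2L_1}.$$

Given $h$ and the counts, the variables $p_iF_i\in[0,p_i]$, $i\in T$, are independent with means $p_ia_i$. By Hoeffding's inequality, the first sum in (7) exceeds $y$ with conditional probability at most $\delta_2$, and hence with probability at most $\delta_2$.

Since $F_i,a_o\in[0,1]$, the bracket in (7) is at most the left side of (5). By Theorem 4.1, it exceeds $r$ with probability at most $\delta_1$.

Thus $G\le y+r$ with probability at least $1-\delta_1-\delta_2$. On this event, either $G\le y\le R$, or $y<G\le1$. In the latter case,
$$G^2=y^2+(G-y)(G+y)\le y^2+2r=y^2+\frac{2|T|}{n}+\frac{5\beta}{L_1}\le R^2 .$$
The last step is a term-by-term comparison with (3), using $\gamma\ge1$ and $L_1L_2\ge8$. ∎

*Proof of Corollary 3.3.* The quantity $\sum_ip_iq_i$ is the sample average of the $[0,1]$-valued function equal to $p_i$ on $\mathcal Z_i$. Its mean is $\sum_ip_i^2$. Using $(p_i-q_i)^2\ge0$ and then Hoeffding's inequality, we get
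$$\sum_ip_i^2-\sum_iq_i^2\le2\sum_ip_i(p_i-q_i)\le2\beta$$
with probability at least $1-\delta/2$. On this event $u/(2n^2)\le\hat u$. Combine it with Theorem 3.2 by a union bound, and use $L_2=\alpha\ln\gamma$ and $a_o\le C$. ∎

### A.2 For sharpness

*Proof of Proposition 3.4.* Condition (2) holds in both examples by (6).

**(a)** Fix $c$ with $1<c<\sqrt\lambda$. Let $K=\lfloor n^{1/4}\rfloor$ and $N=Kn^3$, and let $P$ be uniform on $\{1,\dots,N\}\times\{0,1\}$. Form $K$ areas of equal probability by splitting the inputs into equal blocks. The models are all binary classifiers on these inputs, with 0–1 loss. Each has $F(P,h)=1/2$ and $C=1$.

The number $\varepsilon=\sqrt{wL_2/(2n^2)}$ has exact order $n^{-1/8}$. Also $R^2-\varepsilon^2=O(K/n)=o(\varepsilon^2)$ and $(K+1)\beta=o(\varepsilon)$. Uniformly in $(S,h)$, the right side of (1) is thus at most $F(S,h)+(1+o(1))\varepsilon$.

Let $Q$ be uniform on the models, and let $k=\lfloor n(1/2-c\varepsilon)\rfloor$. If the training inputs are distinct, draw $h$ from $Q$ conditioned on making exactly $k$ training errors. Otherwise draw $h$ from $Q$. The inputs are distinct with probability at least $1-n^2/N\ge1-1/n$. In that case $F(S,h)\le1/2-c\varepsilon$, so (1) fails for large $n$.

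The conditioning event has $Q$-probability $2^{-n}\binom nk$. By Stirling's formula, the leakage is at most
$$-\ln\Big(2^{-n}\binom nk\Big)=2c^2n\varepsilon^2+O(n\varepsilon^4+\ln n)=(c^2+o(1))\,\kappa_* ,$$
where we used $2n\varepsilon^2=\kappa_*+L_2$. This is below $\lambda\kappa_*$ for large $n$.

**(b)** Let $P$ be uniform on $n^2$ points, each forming its own area. Let $h$ have loss $0$ at the sampled points and loss $1$ elsewhere. It is a function of the counts, so it is locally unbiased. We have $F(P,h)\ge1-1/n$. By (3) and $|T|\le n$, the right side of (1) is at most $R+\beta\le\frac12\sqrt{L_1L_2}+o(1)$. This stays bounded away from $1$ when $L_1L_2<4$. ∎

## B Supporting theorem

*Proof of Theorem 4.1.* Discard the categories with $p_i=0$, and generate the counts by $n$ independent draws. Define
$$X_0=p_o-\frac{|T|}{n},\quad v_0=\frac14,\qquad\qquad X_i=p_i-q_i,\quad v_i=\min\Big\{p_i,\frac14\Big\}\quad(i\ge1).$$
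We claim that, for all $i\ge0$ and $t>0$,
$$\Pr(X_i\ge t)\le e^{-nt^2/(2v_i)}. \tag{8}$$

For $i\ge1$, this is the better of the Hoeffding and Chernoff bounds. For $i=0$, let $Y_j$ indicate that draw $j$ falls in a category not seen earlier, so that $\sum_jY_j=|T|$. Given the earlier draws, the mean of $Y_j$ is the total mass of the categories they missed, which is at least $p_o$. Hence $nX_0\le\sum_j(\mathbb E[Y_j\mid\mathcal F_{j-1}]-Y_j)$, and Hoeffding's inequality gives (8).

Now integrate (8), using $n\beta^2=L_1/2$ and $v_i\le1/4$:
$$\mathbb E(X_i-\beta)_+\le\int_\beta^\infty\frac t\beta\,e^{-nt^2/(2v_i)}\,dt=\frac{v_i}{n\beta}\,\delta_1^{1/(4v_i)}\le\frac{2\beta v_i}{L_1}\,\delta_1 .$$
Since $\sum_{i\ge0}v_i\le5/4$, Markov's inequality shows that
$$\sum_{i\ge0}(X_i-\beta)_+\le\frac{5\beta}{2L_1}$$
with probability at least $1-\delta_1$. Finally, $(p_o-\beta)_+\le|T|/n+(X_0-\beta)_+$, which gives (5). ∎
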